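\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spanset}{span}

\begin{document}
\title{Optimum Random Linear Reservoirs for LTI System Approximation at High SNR: The Price of Independent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reservoir computing, the recurrent weights are drawn at random and only the readout is trained, so the main design choice is the distribution of the weights. We determine the asymptotically optimum distribution for complex-valued linear reservoirs of $M$ non-interconnected neurons, driven by a white input and read at signal-to-noise ratio (SNR) $\rho$, as $\rho\to\infty$ and $M/\ln\rho\to\infty$. The targets are linear time-invariant (LTI) systems with uncorrelated taps and a nonincreasing power delay profile on the time scale $M$. If the profile has a jump or a negative slope at lag $M$, it is optimum to draw the poles uniformly from the circle of radius $\rho^{-(1+o(1))/(2M)}$, and this choice is asymptotically unique. The excess error over the best $M$ fixed filters has order $(\ln\rho)^{-1/2}$ in the first case and $(\ln\rho)^{-1}$ in the second, and we find the exact constants. Random unitary interconnections reduce these orders to $(\ln\rho)^{-1}$ and $(\ln\rho)^{-2}$, and therefore outperform every distribution of independent poles. For a first-order target with time constant proportional to $M$ and a Lipschitz prior on its frequency, and for $M\ge(\ln\rho)^3$, the optimum poles follow reverse water-filling along an explicit curve.
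\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) are natural models for sequences, but their recurrent weights are difficult to train. Reservoir computing (RC), and in particular the echo state network (ESN), avoids the difficulty by generating these weights at random and training a linear readout alone~\cite{LJ}. This raises three questions. Which distribution should the weights be drawn from? How much accuracy is lost by drawing them instead of designing them? Do interconnections between the neurons help?

Jere, Zheng, Said and Liu~\cite{Jere} turned the first question into an optimization problem. They view a linear neuron as a one-pole filter, draw the poles independently, and seek the distribution that minimizes the mean error in approximating a random LTI system. For real poles and a noiseless readout, they replace the error by a surrogate involving the two nearest poles. This leads to a density proportional to $1/(1-\beta^2)$, multiplied by the fourth root of the prior density of the target pole. They also argue that random interconnections cannot improve on this choice, and they leave complex-valued reservoirs open.

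Systems that oscillate or contain long delays call for complex poles. The precision of the readout then becomes decisive. With exact arithmetic, $M$ distinct poles close to the origin imitate a delay line of length $M$ as well as desired, at the cost of enormous readout weights. For the targets studied here with uncorrelated taps, the noiseless design problem is thus degenerate. We give the readout a finite SNR and solve the problem at high SNR, for the exact error and over all distributions on the unit disc.

\subsection{State-of-the-Art in Configuring Linear Reservoirs}
The noiseless error of a bank of one-pole filters is classically expressed through a Blaschke product~\cite{HVW}, and convergence rates for deterministic pole sets are given in~\cite{FHD}. Jaeger introduced the memory curve of an ESN and showed that its area is at most the number of neurons~\cite{Jaeger}. White, Lee and Sompolinsky~\cite{WLS} studied this curve, and its dependence on the spectral radius, for shift registers and random orthogonal networks with noise in the recurrence. Couillet \emph{et al.}~\cite{Couillet} obtained large-system error formulas for such noisy linear ESNs.

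Spreading the poles evenly was proposed in~\cite{Ozturk}. Drawing them from a ring near the unit circle is an established initialization of linear RNNs~\cite{LRU}, supported by conditioning arguments~\cite{Orvieto}. Limits on the ability of a linear RNN to reproduce one long delay appear in~\cite{FOB}, and diagonal reservoirs remain an active design topic~\cite{Paral,Fast,Sector}. On the other hand, independent points on the circle produce very ill-conditioned square Vandermonde matrices~\cite{TW}. To our knowledge, earlier work gives neither a sharp error bound valid for every pole distribution at finite SNR, nor a separation between interconnected reservoirs and all reservoirs with independent poles.

\subsection{Our Contributions}
All asymptotic results concern single-input linear reservoirs with complex weights, with $\rho\to\infty$ and $M/\ln\rho\to\infty$.
\begin{enumerate}
\item For targets with uncorrelated taps, a noisy diagonal reservoir has exactly the error of a delay line of random length $X$. For independent poles, the best possible $X$ is asymptotically Gaussian with mean $M$ and variance $2M^2/\ln\rho$. For the delay profiles of Sec.~\ref{sec:targets}, this determines the minimum error and the optimum distribution, which does not depend on the profile (Theorem~\ref{thm:main}).
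\item For a first-order target with long memory and a nonuniform frequency prior, and $M\ge(\ln\rho)^3$, we determine both the angles and the radii of the optimum poles. The angular density is logarithmic in the prior (Theorem~\ref{thm:prior}).
\item For the profiles of Theorem~\ref{thm:main}, random unitary interconnections square the order of the excess error (Theorem~\ref{thm:haar}). The conclusion of~\cite{Jere} that interconnections bring no gain therefore does not carry over to this setting.
\item For targets with $(1-\delta)M$ equal-power taps, where $\delta\downarrow0$ and $\delta^2\ln\rho/\ln\ln\rho\to\infty$, the minimum error is $\rho^{-(1+o(1))\delta^2/4}$ with independent poles and $\rho^{-(1+o(1))\delta}$ with unitary interconnections (Theorem~\ref{thm:size}).
\end{enumerate}

Sec.~\ref{sec:form} formulates the problem, Sec.~\ref{sec:opt} optimizes the reservoir, and Sec.~\ref{sec:size} treats its size. Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

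\textbf{Notation:} $x_+=\max(x,0)$, $\ln_+x=(\ln x)_+$, and $Z\sim\mathcal N(0,1)$. An integral with no differential is an average over an angle, and angular densities, norms and convolutions refer to this normalized measure. $\widehat F(n)$ is the $n$th Taylor coefficient of $F$. A pole is written $\beta=e^{-y+i\omega}$, and $y\in(0,\infty]$ is its \emph{depth}; formulas at $y=\infty$ are understood as limits. The Poisson kernel $P_y(\theta)=\sinh y/(\cosh y-\cos\theta)$ satisfies
\begin{gather}
\int P_y=1,\qquad P_y*P_s=P_{y+s},\qquad \int P_y^2=\coth y,\qquad P_y\le\coth(y/2),\nonumber\\
P_y^2=P_y\coth y-\partial_yP_y,\qquad |\partial_yP_y|\le P_y/y.\label{eq:poisson}
\end{gather}
We put $b_\beta(z)=(z-\beta)/(1-\bar\beta z)$ and $g(z,\beta)=-\ln|b_\beta(z)|$. For $z=e^{-u+i\theta}$, direct calculation gives
\begin{equation}
g(z,\beta)=\frac12\int_{|u-y|}^{u+y}P_v(\theta-\omega)\,dv,\qquad
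1-|b_\beta(z)|^2=\kappa(u,y)P_{u+y}(\theta-\omega),\label{eq:green}
\end{equation}
where $\kappa(u,y)=2/(\coth u+\coth y)$.

\section{Problem Formulation}\label{sec:form}
\subsection{The Linear ESN with a Noisy Readout}
The state $\mathbf x[n]\in\mathbb C^M$ obeys
\[
\mathbf x[n]=\mathbf W\mathbf x[n-1]+\mathbf w_{\rm in}\,x_{\rm in}[n],
\]
where $\mathbf W$ has spectral radius below one, $\mathbf w_{\rm in}\ne0$, and $x_{\rm in}$ is white with unit variance. The readout observes each neuron in independent noise, whose variance is the average power of the neurons divided by $\rho$.

Let the columns of $\mathbf S$ be the impulse responses of the neurons, scaled by a common factor so that $\mathbf\Sigma=\mathbf S^*\mathbf S$ has trace $M$. For a target with impulse response $\mathbf f\in\ell_2$, the mean square error of the best readout is
\begin{equation}
e(\mathbf f)=\min_{\mathbf w\in\mathbb C^M}\ \|\mathbf f-\mathbf S\mathbf w\|_2^2+\rho^{-1}\|\mathbf w\|_2^2.\label{eq:loss}
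\end{equation}
Thus $\rho^{-1}$ can also be read as a ridge penalty. At $\rho=\infty$, \eqref{eq:loss} is the projection error of~\cite{Jere}.

A non-interconnected reservoir has $\mathbf W=\mathrm{diag}(\beta_1,\dots,\beta_M)$. Up to phases, the columns of $\mathbf S$ are then $\sqrt{a_j}\,\mathbf s_{\beta_j}$, where $\mathbf s_\beta[n]=\sqrt{1-|\beta|^2}\,\beta^n$ and the powers $a_j\ge0$ sum to $M$. We call the reservoir \emph{i.i.d.} if its poles are independent with a common distribution on the open unit disc. This distribution need not have a density, and it may depend on $M$, $\rho$ and the target prior. The input weights are arbitrary and may be chosen after seeing the poles.

\subsection{Approximating a General LTI System}\label{sec:targets}
Fix a convex, nonincreasing, Lipschitz function $\Phi$ on $[0,\infty)$ with $\Phi(0)=1$ and $\Phi(\infty)=0$. The target is independent of the reservoir and has centered, uncorrelated taps with
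\[
\E|\mathbf f[n]|^2=\Phi(n/M)-\Phi((n+1)/M).
\]
So $\Phi(x)$ is the energy beyond lag $xM$, and $-\Phi'$ is the power delay profile. We consider two cases.
\begin{itemize}
\item[(A)] The profile jumps at lag $M$: $J=\Phi'(1+)-\Phi'(1-)>0$. An example is a channel with $M$ equal-power taps, for which $\Phi(x)=(1-x)_+$ and $J=1$.
\item[(B)] $\Phi$ is $C^2$ near $1$ and $\Phi''(1)>0$. An example is the exponential profile $\Phi(x)=e^{-2\tau x}$.
\end{itemize}
By the Karhunen--Lo\`eve bound, no $M$ filters chosen without knowledge of $\mathbf f$ have mean error below $\Phi(1)$. A delay line attains $\Phi(1)+O(1/\rho)$. The excess over $\Phi(1)$ is therefore the price of using a given random reservoir.

\subsection{The Design Problem}
Let $\err=\E\,e(\mathbf f)$, averaged over the target and the reservoir. We seek
\[
\err^*_{\rm iid}=\inf\{\err:\ \text{i.i.d. reservoirs with $M$ neurons}\}
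\]
and the distributions that approach it. Throughout, we write
\[
h=\tfrac12\ln\rho,\qquad t=h/M,\qquad \gamma=y/t,
\]
and all limits are along sequences with $h\to\infty$ and $t\to0$. A pole of normalized depth $\gamma$ has $|\beta|^{2M}=\rho^{-\gamma}$.

\section{Reservoir Optimization}\label{sec:opt}
\subsection{The Reservoir as a Delay Line of Random Length}
Consider any random diagonal reservoir. Given its poles and powers, draw $I\subseteq\{1,\dots,M\}$ with probability proportional to $\rho^{|I|}\det\mathbf\Sigma_I$, where $\mathbf\Sigma_I$ is the principal submatrix on $I$. Put $B_I=\prod_{j\in I}b_{\beta_j}$, and let $B$ be the product over all $M$ poles. Both have modulus one on the unit circle, so
\[
\Pr(X=n)=\E|\widehat B_I(n)|^2,\qquad \Pr(X_0=n)=\E|\widehat B(n)|^2
\]
define two random variables. The first identity below is a known property of determinantal sampling; see~\cite{DKM}.

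\begin{proposition}\label{prop:delay}
Given the poles and powers, $e(\mathbf f)=\E_I\dist^2(\mathbf f,\spanset\{\mathbf s_{\beta_j}:j\in I\})$. In particular, $e(\mathbf s_\alpha)=\E_I|B_I(\alpha)|^2$. For the targets of Sec.~\ref{sec:targets},
\[
\err=\E\,\Phi(X/M).
\]
Moreover $\E X=\E|I|$ and $\E X_0=M$, and there is a coupling with $X\le X_0$.
\end{proposition}
\begin{proof}
Taking a Schur complement and then expanding in powers of $\rho^{-1}$ gives
\[
e(\mathbf f)\det(\rho^{-1}\mathbf I+\mathbf\Sigma)
=\det\begin{bmatrix}\rho^{-1}\mathbf I+\mathbf\Sigma&\mathbf S^*\mathbf f\\ \mathbf f^*\mathbf S&\|\mathbf f\|^2\end{bmatrix}
=\sum_I\rho^{|I|-M}\det\mathbf\Sigma_I\,\dist^2(\mathbf f,\spanset\{\mathbf s_{\beta_j}:j\in I\}).
\]
This is the first identity. Identify a sequence $\mathbf f$ with $\sum_n\overline{\mathbf f[n]}z^n$ in the Hardy space $H^2$. The poles in $I$ are almost surely distinct, so the orthogonal complement of the span is $B_IH^2$. The squared distance is therefore $|B_I(\alpha)|^2$ for $\mathbf s_\alpha$, and $\sum_{k\le n}|\widehat B_I(k)|^2$ for a pure delay by $n$. The mean error for that delay is thus $\Pr(X\le n)$. Since $e$ is a quadratic form and the taps are uncorrelated, summing over $n$ gives $\err=\E\Phi(X/M)$.

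On the unit circle,
\begin{equation}
zB_I'(z)/B_I(z)=\sum_{j\in I}P_{y_j}(\theta-\omega_j),\qquad z=e^{i\theta},\label{eq:group}
\end{equation}
so $\sum_n n|\widehat B_I(n)|^2=|I|$, and likewise for $B$. Finally, $BH^2\subseteq B_IH^2$ gives $\Pr(X_0\le n)\le\Pr(X\le n)$.
\end{proof}

Noise thus acts by discarding neurons. For $j\notin K$, the formula for a Gram determinant gives
\begin{equation}
\Pr\big(j\in I\,\big|\,I\setminus\{j\}=K,\ \text{poles, powers}\big)=\frac{\rho a_j|B_K(\beta_j)|^2}{1+\rho a_j|B_K(\beta_j)|^2}.\label{eq:keep}
\end{equation}
Since $\Phi(x')=\int_0^\infty(x-x')_+\,\Phi''(dx)$, with $\Phi''$ a finite positive measure, we also have
\begin{equation}
\err-\Phi(1)=\int_0^\infty\big[\E(x-X/M)_+-(x-1)_+\big]\,\Phi''(dx).\label{eq:hinge}
\end{equation}
The integrand is $1$-Lipschitz, and it is nonnegative because $\E X\le M$. In cases (A) and (B), every neighborhood of $1$ has positive $\Phi''$-measure. Hence $\err\to\Phi(1)$ forces
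\begin{equation}
\E(M-X)_+=o(M),\label{eq:good}
\end{equation}
and in particular $\E|I|/M\to1$.

\subsection{Pole Depths Permitted by the SNR}
The next two lemmas show that the SNR sets a budget for the depth of the poles at each frequency.

\begin{lemma}\label{lem:budget}
Consider any sequence of random diagonal reservoirs with $\E|I|/M\to1$. Let $(\gamma,\omega)$ be the normalized depth and the angle of a uniformly chosen pole. These pairs are tight in $[0,\infty)\times(\mathbb R/2\pi\mathbb Z)$, and every limit in distribution $(\gamma_\infty,\omega_\infty)$ satisfies
\begin{equation}
\E[\gamma_\infty\chi(\omega_\infty)]\le\int\chi\qquad\text{for all continuous }\chi\ge0.\label{eq:budget}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:keep}
Consider an i.i.d. reservoir with equal powers, depths at most $At$, and angular density at most $A$. Suppose that $t\le1$, $0<\eta<1$, and $\E[g(\beta_1,\beta_2)\mid\beta_1]\le(1-\eta)t$ almost surely. Then $1-\E|I|/M\le e^{-c\eta^2h}$, where $c>0$ depends only on $A$.
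\end{lemma}

The proofs are in Appendices~\ref{app:budget} and~\ref{app:keep}.

\subsection{Error Bound for Independent Poles}
By~\eqref{eq:group}, the group delay of an i.i.d. reservoir is a sum of independent terms. We show that its fluctuations pass into $X$, and that the depth budget keeps them from being small. Define the normalized shortfall
\[
\xi=\sqrt h\,(1-X/M).
\]
Fix a smoothing parameter $\sigma\in(0,1)$, put $s=\sigma t$, and let
\begin{gather*}
Q_\theta(\beta)=P_{y+s}(\theta-\omega),\qquad m(\theta)=\E Q_\theta(\beta_1),\qquad v(\theta)=t\Var Q_\theta(\beta_1),\\
T_\theta=\sqrt h\,\Big(m(\theta)-\frac1M\sum_jQ_\theta(\beta_j)\Big).
\end{gather*}
Then $\int m=1$. For $t\le1$ we have $0\le Q_\theta\le3/s$. So $T_\theta$ has variance $v(\theta)$ and is a sum of independent centered terms bounded by $3/(\sigma\sqrt h)$.

\begin{lemma}\label{lem:local}
For every real $a$,
\[
\E(\xi-a)_+\ge\int\E\Big(T_\theta-a-\sqrt h\,(m(\theta)-1)-\frac1{2\sigma\sqrt h}\Big)_+.
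\]
\end{lemma}

\begin{lemma}\label{lem:var}
For i.i.d. reservoirs satisfying~\eqref{eq:good}, $\int\sqrt v\ge\E(\gamma+\sigma)^{-1/2}-o(1)$.
\end{lemma}

Both are proved in Appendix~\ref{app:local}. Lemma~\ref{lem:local} uses the coherent-state form of Jensen's inequality due to Berezin~\cite{Berezin}. Lemma~\ref{lem:var} bounds the average standard deviation, which is stronger than bounding the average variance. It excludes distributions that would confine their fluctuations to a few frequencies.

We use two standard facts about a sum $T$ of independent centered variables bounded by $d$, with $\Var T=v$.
\begin{itemize}
\item[(F1)] $|\E\psi(T)-\E\psi(\sqrt vZ)|\le Cd$ for every $1$-Lipschitz $\psi$, with $C$ absolute~\cite[Ch.~3]{CGS}.
\item[(F2)] For each $\epsilon>0$ there are $x_0,c_0>0$ such that $\Pr(T\ge x\sqrt v)\ge e^{-(1+\epsilon)x^2/2}$ whenever $x\ge x_0$ and $xd\le c_0\sqrt v$. This is Kolmogorov's lower bound~\cite[Sec.~5.2]{Stout}.
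\end{itemize}

\begin{proposition}\label{prop:converse}
Consider i.i.d. reservoirs satisfying~\eqref{eq:good}, along a subsequence on which $\gamma\to\gamma_\infty$ in distribution. Put $\nu=\E\gamma_\infty^{-1/2}$. Then $\nu\in[1,\infty]$, and $\nu=1$ only if $\gamma_\infty=1$ almost surely. For every real $a$ and every finite $\nu'\in[0,\nu]$,
\[
\liminf\E(\xi-a)_+\ge\E(\nu'Z-a)_+.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:budget} gives $\E\gamma_\infty\le1$, so the claims about $\nu$ follow from strict convexity of $x^{-1/2}$. In Lemma~\ref{lem:local}, replace $T_\theta$ by $\sqrt{v(\theta)}Z$ using (F1), and move the angular average inside the positive part. Since $\int m=1$,
\[
\E(\xi-a)_+\ge\E\Big(Z\int\sqrt v-a\Big)_+-\frac{C'}{\sigma\sqrt h}.
\]
The function $x\mapsto\E(xZ-a)_+$ is continuous and nondecreasing for $x\ge0$. Apply Lemma~\ref{lem:var}, and then let $\sigma\downarrow0$.
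\end{proof}

\subsection{Deriving the Optimum Pole Distribution}
The \emph{ring reservoir} with margin $\eta$ has unit input weights and poles drawn uniformly from the circle
\[
|\beta|=\rho^{-(1-\eta)/(2M)},\qquad\text{that is,}\quad y=(1-\eta)t.
\]

\begin{thm}\label{thm:main}
Let $\rho\to\infty$ and $M/\ln\rho\to\infty$. For the targets of Sec.~\ref{sec:targets},
\[
\err^*_{\rm iid}-\Phi(1)=
\begin{cases}
\dfrac{J+o(1)}{\sqrt{\pi\ln\rho}}&\text{in case (A)},\\[3mm]
\dfrac{\Phi''(1)+o(1)}{\ln\rho}&\text{in case (B)}.
\end{cases}
\]
The ring reservoir with $\eta=h^{-1/3}$ attains these asymptotics, and for it $\xi\to Z$ in distribution. Conversely, for every sequence of i.i.d. reservoirs that attains them, $\gamma\to1$ in probability and the angle of a pole converges in distribution to the uniform law.
\end{thm}
\begin{proof}
\emph{Lower bound and uniqueness.} We may assume $\err\to\Phi(1)$, so that~\eqref{eq:good} holds, and pass to a subsequence on which $(\gamma,\omega)$ converges. In case (A), keep only the atom of $\Phi''$ at $1$ in~\eqref{eq:hinge}. Proposition~\ref{prop:converse} gives
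\[
\liminf\sqrt h\,(\err-\Phi(1))\ge J\nu/\sqrt{2\pi}.
\]
For case (B), note that every centered random variable $Y$ satisfies
\begin{equation}
\int_{-\infty}^\infty D_Y(a)\,da=\tfrac12\E Y^2,\qquad\text{where } D_Y(a)=\E(Y-a)_+-(-a)_+\ge0.\label{eq:area}
\end{equation}
Substitute $x=1-a/\sqrt h$ in~\eqref{eq:hinge}. Fatou's lemma, Proposition~\ref{prop:converse} and~\eqref{eq:area} give
\[
\liminf h\,(\err-\Phi(1))\ge\Phi''(1)\,\nu^2/2.
\]
Since $\nu\ge1$ and $2h=\ln\rho$, both lower bounds follow. Equality requires $\nu=1$, hence $\gamma_\infty=1$. Then~\eqref{eq:budget} says that the law of $\omega_\infty$ is dominated by the uniform law, so the two are equal.

\emph{Upper bound.} For the ring, \eqref{eq:green} gives $\E[g(\beta_1,\beta_2)\mid\beta_1]=y$. By Lemma~\ref{lem:keep}, the coupling of Proposition~\ref{prop:delay} satisfies
\begin{equation}
\E|X_0-X|\le Me^{-c\eta^2h}.\label{eq:couple}
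\end{equation}
For $\eta=h^{-1/3}$ this is $o(M/h)$, so we may replace $X$ by $X_0$. By Parseval's identity and~\eqref{eq:group},
\[
\Var X_0=\E\int\Big(\sum_jP_y(\theta-\omega_j)-M\Big)^2=M(\coth y-1).
\]
Thus $\xi_0=\sqrt h(1-X_0/M)$ is centered, $\E\xi_0^2\to1$, and~\eqref{eq:good} holds. Proposition~\ref{prop:converse} gives $\liminf D_{\xi_0}\ge D_Z$ pointwise, while~\eqref{eq:area} shows that the integrals converge. Hence $D_{\xi_0}\to D_Z$ in $L^1$, and also pointwise, because these functions are $1$-Lipschitz. Differentiating the convex functions $a\mapsto\E(\xi_0-a)_+$ shows that $\xi_0\to Z$ in distribution. As the second moments converge, $\xi_0^2$ is uniformly integrable.

It remains to expand $\Phi(x)-\Phi(1)-\Phi'(1+)(x-1)$ at $x=X_0/M$. In case (A) it equals $J(1-x)_++o(|x-1|)$ and is at most $C|x-1|$. In case (B) it equals $\frac12\Phi''(1)(x-1)^2+o((x-1)^2)$ and is at most $C(x-1)^2$. Taking expectations completes the proof.
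\end{proof}

The optimum spectral radius thus depends only on the size and the SNR. Over $M$ steps, the power of a neuron's impulse response should decay by the SNR, to first order in decibels.

\subsection{Incorporating a Prior on the Pole of the LTI System}
Domain knowledge often favors certain frequencies. Following~\cite{Jere}, we take the target to be the normalized first-order system $\mathbf s_\alpha$. Let $\alpha=e^{-\tau/M+i\theta}$, where $\tau>0$ is fixed and $\theta$ has a fixed Lipschitz density $p_{\rm A}$ on the circle. Define $\mu>0$ and the probability density $m_*$ by
\[
m_*=\frac1{2\tau}\ln_+\frac{p_{\rm A}}{\mu},\qquad\int m_*=1.
\]

\begin{thm}\label{thm:prior}
For this target, let $\rho\to\infty$ and $M\ge(\ln\rho)^3$. Then
\[
\err^*_{\rm iid}=\int\min(p_{\rm A},\mu)+\frac{\mu+o(1)}{\ln\rho}\int\Big(\ln_+\frac{p_{\rm A}}\mu\Big)^2.
\]
This is attained with equal powers by drawing $\omega$ from $m_*$ and setting $\gamma=(1-\eta)/(m_*(\omega)+\eta)$, where $\eta\to0$ sufficiently slowly. For every sequence of i.i.d. reservoirs that attains it, $(\gamma,\omega)$ converges in distribution to $(1/m_*(\omega_*),\omega_*)$, where $\omega_*$ has density $m_*$.
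\end{thm}

The proof is in Appendix~\ref{app:prior}. The angles follow the reverse water-filling rule of rate-distortion theory, so frequencies with prior density below $\mu$ receive no neurons. The poles concentrate on the curve $|\beta|=\rho^{-1/(2Mm_*(\omega))}$.

\subsection{Reservoir with Random Unitary Interconnections}
Now let $\mathbf W=r\mathbf U$, where $\mathbf U$ is a Haar-distributed unitary matrix and $0<r<1$, and take unit input weights. Let $\err^*_{\rm U}$ be the infimum of $\err$ over $r$. A unitary change of state coordinates preserves~\eqref{eq:loss}. So this is a diagonal reservoir with dependent poles, and Proposition~\ref{prop:delay} and Lemma~\ref{lem:budget} apply to it.

\begin{lemma}\label{lem:haar}
Let $q=r^2$. For the unitary reservoir and every integer $L\ge0$,
\begin{equation}
\E(L-X_0)_+-(L-M)_+=q^{|L-M|+1}\,\frac{1-q^{2\min(L,M)}}{1-q^2}.\label{eq:haar}
\end{equation}
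Moreover, $1-\E|I|/M\le2\rho^{-1/2}r^{-M}$.
\end{lemma}

The proof is in Appendix~\ref{app:haar}.

\begin{thm}\label{thm:haar}
Under the assumptions of Theorem~\ref{thm:main},
\[
\err^*_{\rm U}-\Phi(1)=
\begin{cases}
\dfrac{J+o(1)}{2\ln\rho}&\text{in case (A)},\\[3mm]
\dfrac{\Phi''(1)+o(1)}{(\ln\rho)^2}&\text{in case (B)}.
\end{cases}
\]
In particular, $(\err^*_{\rm U}-\Phi(1))/(\err^*_{\rm iid}-\Phi(1))\to0$.
\end{thm}
\begin{proof}
Write $r=e^{-y}$, and suppose first that $y\sim t$. The right side of~\eqref{eq:haar} is at most $e^{-2y|L-M|}/(4y)$, and is asymptotic to this value uniformly for $L\ge M/2$. The left side is affine in $L$ between consecutive integers. Formula~\eqref{eq:hinge}, applied to $X_0$, therefore gives
\[
\E\Phi(X_0/M)-\Phi(1)=\frac{1+o(1)}{4h}\int_0^\infty e^{-2yM|x-1|}\,\Phi''(dx)+O(e^{-h/2}).
\]
The integral is $J+o(1)$ in case (A) and $(\Phi''(1)+o(1))/h$ in case (B). With $yM=h-\sqrt h$, Lemma~\ref{lem:haar} gives $\E|X_0-X|\le2Me^{-\sqrt h}$. This proves the upper bounds.

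Conversely, if $\err\to\Phi(1)$, then~\eqref{eq:good} and Lemma~\ref{lem:budget} force $y\le(1+o(1))t$. We have $\err\ge\E\Phi(X_0/M)$. The right side of~\eqref{eq:haar} is a sum of powers of $q$, so this lower bound does not increase when $y$ is replaced by $\max(y,t)\sim t$. The computation above then applies.
\end{proof}

The two upper bounds use the same spectral radius to first order, and in both each pole has a uniform angle. The gain comes from the repulsion between the eigenvalues of $\mathbf U$.

\section{Choosing the Reservoir Size}\label{sec:size}
Extra neurons can make up for the fluctuations of $X$. The next result measures their effect.

\begin{thm}\label{thm:size}
Let the target have $L=(1-\delta)M$ uncorrelated taps, each of variance $1/L$. Let $\rho\to\infty$, $M/\ln\rho\to\infty$ and $\delta\to0$.
\begin{enumerate}
\item If $\delta\sqrt h\to a\in\mathbb R$, then $\err^*_{\rm iid}=(1+o(1))\,h^{-1/2}\,\E(Z-a)_+$.
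\item If $\delta\sqrt h\to\infty$, then $\err^*_{\rm iid}=h^{-1/2}\rho^{-(1+o(1))\delta^2/4}$.
\item If $\delta h\to\infty$, then $\err^*_{\rm U}=h^{-1}\rho^{-(1+o(1))\delta}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:size}. In the range where the prefactors are negligible, a small error exponent $\epsilon$ costs a fraction of about $2\sqrt\epsilon$ of spare neurons with independent poles, against about $\epsilon$ with unitary interconnections.

\section{Conclusion and Future Work}\label{sec:concl}
For the target classes considered, we have determined at high SNR the optimum distribution of independent poles and the exact leading term of its excess error. The SNR limits how deep the poles may lie, and shallow independent poles make the group delay fluctuate. These two effects fix the optimum radius. Random unitary interconnections suppress the fluctuations and do better than any independent choice for the profiles of Theorem~\ref{thm:main}.

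The results are asymptotic in $\ln\rho$, and we have not evaluated their accuracy at moderate SNR. The optimum error exponent for a fixed $\delta>0$ remains open. So do the corresponding problems for real-valued reservoirs, several inputs and nonlinear activations.

\appendices
\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Let $I'$ consist of those $j\in I$ with $|B_{I\setminus\{j\}}(\beta_j)|^2\ge1/(\rho h)$. By~\eqref{eq:keep}, given the poles and powers, $j\in I\setminus I'$ has probability at most $a_j/h$. Hence $\E|I'|\ge\E|I|-M/h=M-o(M)$. For $j\in I'$,
\[
\sum_{k\in I'\setminus\{j\}}g(\beta_j,\beta_k)\le H:=h+\tfrac12\ln h.
\]

We extend this bound to the whole disc by a discrete form of the maximum principle for potentials. Put $K=\sqrt h$ and
\[
G(z)=\sum_{k\in I'}\min(g(z,\beta_k),K).
\]
In the hyperbolic metric $d=\operatorname{artanh}|b_\beta(z)|$ we have $g=\ln\coth d$, so $\sinh2d=1/\sinh g$ and $g'(d)=-2\sinh g$. Thus $\ln\min(g,K)$ is Lipschitz in $d$ with constant $2\sinh K/K$. The set $\{g(\cdot,\beta_j)\ge K\}$ is a hyperbolic disc about $\beta_j$ of radius at most $1/(2\sinh K)$. On this disc, for $j\in I'$,
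\[
G(z)\le e^{1/K}G(\beta_j)\le e^{1/K}(H+K)=(1+o(1))h.
\]
The function $G$ is continuous, is harmonic outside these discs, and tends to zero at the unit circle. So the bound holds for every $z$.

Fix $A>0$. Taking $z=0$, where $g(0,\beta)=y$, and dividing by $h=Mt$, we obtain
\[
\E\min(\gamma,A)\le1+o(1)+A\,\E(1-|I'|/M)=1+o(1).
\]
Hence $\limsup\Pr(\gamma\ge A)\le1/A$, which gives tightness.

Next fix $z=e^{-u+i\theta}$ with $u>0$. By~\eqref{eq:green}, $g(z,\beta)=(1+o(1))\,yP_u(\theta-\omega)$ uniformly for $y\le At$. In the same way we get $\E[\gamma\mathbf 1_{\gamma<A}P_u(\theta-\omega)]\le1+o(1)$. Passing to the limit and letting $A\to\infty$ gives $\E[\gamma_\infty P_u(\theta-\omega_\infty)]\le1$. Integrating against $\chi(\theta)$ and letting $u\downarrow0$ proves~\eqref{eq:budget}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:keep}}\label{app:keep}
Let $\phi\in[-\pi,\pi]$ be the angle between $\beta_1$ and $\beta_2$. By~\eqref{eq:green}, $g=g(\beta_1,\beta_2)\le\frac12\ln(1+Ct^2/\phi^2)$, with constants depending on $A$. The substitution $\phi=tx$ shows that $\E[g^2e^{g/2}\mid\beta_1]\le C_1t$, and we may take $C_1\ge1$. For $0<\lambda\le1/2$, Taylor's formula gives
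\[
\E[e^{\lambda g}\mid\beta_1]\le\exp\big(\lambda(1-\eta)t+C_1\lambda^2t\big).
\]
Put $V=\sum_{k\ne1}g(\beta_1,\beta_k)$. By~\eqref{eq:keep} and conditional independence,
\[
\Pr(1\notin I)\le\E\min(1,e^{2(V-h)})\le\E e^{\lambda(V-h)}\le\exp(-\lambda\eta h+C_1\lambda^2h).
\]
Take $\lambda=\eta/(2C_1)$.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:var}}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix the poles and $I$. Let
\[
k_\theta(z)=\frac{\sqrt{1-e^{-2s}}}{1-e^{-s-i\theta}z},\qquad F_\theta=B_Ik_\theta.
\]
On the unit circle $|F_\theta|^2=|k_\theta|^2=P_s(\cdot-\theta)$, so $|\widehat F_\theta(n)|^2$ is a probability distribution in $n$. By the product rule and~\eqref{eq:group}, its mean is
\[
\int zF_\theta'\overline{F_\theta}=\sum_{j\in I}Q_\theta(\beta_j)+\frac1{e^{2s}-1}\le\sum_{j=1}^MQ_\theta(\beta_j)+\frac1{2s}.
\]
Its average over $\theta$ is the convolution of $|\widehat B_I(n)|^2$ with the geometric distribution $(1-e^{-2s})e^{-2sn}$ on $n\ge0$. The function $(L-n)_+$ is nonincreasing and convex in $n$. Hence, for real $L$,
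\[
\sum_n(L-n)_+|\widehat B_I(n)|^2\ge\int\sum_n(L-n)_+|\widehat F_\theta(n)|^2\ge\int\Big(L-\frac1{2s}-\sum_jQ_\theta(\beta_j)\Big)_+.
\]
Take expectations, put $L=M(1-a/\sqrt h)$, and multiply by $\sqrt h/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Write $m_s$ for $m$ to show the smoothing scale. Lemma~\ref{lem:local} with $a=0$, Jensen's inequality and~\eqref{eq:good} give $\int(1-m_s-1/(2\sigma h))_+\to0$. Since $\int m_s=1$, it follows that $\|m_s-1\|_1\to0$. The same holds for $m_{s/2}$. By the semigroup property,
\[
\partial_sm_s=(\partial_uP_u)\big|_{u=s/2}*(m_{s/2}-1),
\]
so~\eqref{eq:poisson} gives $t\|\partial_sm_s\|_1\le(2/\sigma)\|m_{s/2}-1\|_1\to0$.

Let $w(\theta)=\E[Q_\theta/(\gamma+\sigma)]$, so that $\int w\le1/\sigma$. The identity in~\eqref{eq:poisson} and the bound $\coth x\ge1/x$ yield
\[
v=t\,\E[Q_\theta\coth(y+s)]-t\,\partial_sm_s-tm^2\ge w-t|\partial_sm_s|-tm^2.
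\]
Therefore
\[
\int\sqrt w\le\int\sqrt v+(t\|\partial_sm_s\|_1)^{1/2}+\sqrt t=\int\sqrt v+o(1).
\]
Finally, two applications of the Cauchy--Schwarz inequality, with $(\sqrt m-1)^2\le|m-1|$, give
\[
\E(\gamma+\sigma)^{-1/2}=\int\E\big[Q_\theta(\gamma+\sigma)^{-1/2}\big]\le\int\sqrt{mw}\le\int\sqrt w+\big(\|m-1\|_1/\sigma\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:prior}}\label{app:prior}
Put $u=\tau/M$ and $\psi=\min(p_{\rm A},\mu)=p_{\rm A}e^{-2\tau m_*}$. Then $\psi m_*=\mu m_*$, and $m_*$ is Lipschitz. By Proposition~\ref{prop:delay}, $\err=\E\int p_{\rm A}|B_I(\alpha)|^2$. By independence and~\eqref{eq:green},
\begin{equation}
\E|B(\alpha)|^2=(1-k(\theta))^M,\qquad k(\theta)=\E[\kappa(u,y)P_{u+y}(\theta-\omega)].\label{eq:k}
\end{equation}

\emph{Step 1: the angles.} Suppose $\err\le\int\psi+o(1)$. Let $G(\theta)=\sum_{j\in I}g(\alpha,\beta_j)$ and $Y=2G-2\tau m_*$, so that $\err=\E\int\psi e^{-Y}$. By~\eqref{eq:green}, $\int G\le\tau|I|/M$. Hence
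\[
\err-\int\psi\ge2\tau\mu\,(1-\E|I|/M)+\E\int\psi\,(e^{-Y}-1+Y).
\]
Both terms are nonnegative, so both tend to zero. Thus Lemma~\ref{lem:budget} applies. Also $\E\int\psi|Y|\to0$, because $|x|\le\epsilon+C_\epsilon(e^{-x}-1+x)$ for every $\epsilon>0$.

Pass to a subsequence on which $(\gamma,\omega)$ converges. Then $y\to0$ in probability, and for continuous $\chi\ge0$, \eqref{eq:green} gives
\[
\tau\mu\int\chi m_*=\lim\E\int\chi\psi G\le\mu\limsup\E\int\chi G\le\tau\mu\,\E\chi(\omega_\infty).
\]
Since $m_*$ has total mass one, it is the density of $\omega_\infty$. Now~\eqref{eq:budget} becomes
\begin{equation}
\E[\gamma_\infty\mid\omega_\infty]\le1/m_*(\omega_\infty).\label{eq:cond}
\end{equation}

\emph{Step 2: the lower bound.} We use $|B_I|\ge|B|$, the inequality $(1-k)^M\ge e^{-Mk}-1/M$ for $k\in[0,1]$, and the tangent bound $p_{\rm A}e^{-Mk}\ge\psi(1+2\tau m_*-Mk)$. With $\psi\le\mu$ and $M\kappa(u,y)\le2\tau-2\tau^2/(h\gamma+\tau)$, they give
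\[
\err-\int\psi\ge2\tau\mu-\mu\,\E[M\kappa(u,y)]-\frac1M\ge\E\frac{2\tau^2\mu}{h\gamma+\tau}-\frac1M.
\]
By Fatou's lemma, the conditional Jensen inequality and~\eqref{eq:cond},
\[
\liminf h\Big(\err-\int\psi\Big)\ge2\tau^2\mu\,\E\gamma_\infty^{-1}\ge2\tau^2\mu\int m_*^2.
\]
This is the stated lower bound. Equality forces $\gamma_\infty=1/m_*(\omega_\infty)$ almost surely.

\emph{Step 3: the upper bound.} Fix $\eta\in(0,1)$ and use the stated distribution, with depth $y(\omega)=(1-\eta)t/(m_*(\omega)+\eta)$. Constants may depend on $\eta$, $\tau$ and $p_{\rm A}$. The depth is comparable to $t$, and $\ln y(\omega)$ is Lipschitz. By~\eqref{eq:poisson}, replacing $y(\omega)$ by $y(\theta)$ changes the integrand in~\eqref{eq:k} by a factor $1+O(|\theta-\omega|)$, with distances measured on the circle. Since $\int|\theta|P_y(\theta)=O(y\ln(1/y))$ and $t\le h^{-2}$, we obtain, uniformly in $\theta$,
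\[
Mk(\theta)=m_*(\theta)\,M\kappa(u,y(\theta))+O(t\ln(1/t))=2\tau m_*(\theta)\Big(1-\frac{\tau}{My(\theta)}\Big)+o(1/h).
\]
Therefore
\[
\E\int p_{\rm A}|B(\alpha)|^2\le\int p_{\rm A}e^{-Mk}=\int\psi+\frac{2\tau^2\mu}{(1-\eta)h}\int m_*(m_*+\eta)+o(1/h).
\]

Next, $|B_I|^2-|B|^2\le\sum_{j\notin I}(1-|b_{\beta_j}|^2)$ and $\kappa\le2u$. So the noise adds at most $2\tau\|p_{\rm A}\|_\infty(1-\E|I|/M)$ to the error. To apply Lemma~\ref{lem:keep}, use
\[
g(\beta_1,\beta_2)\le\frac12\int_0^{y_1+y_2}P_v(\omega_1-\omega_2)\,dv.
\]
Given $\beta_1$, the angles within $\sqrt t$ of $\omega_1$ contribute at most $(m_*(\omega_1)+o(1))y_1$ to the mean of $g$. The other angles contribute $O(t^{3/2})$. The mean is thus eventually at most $(1-\eta/2)t$, uniformly in $\beta_1$, and the noise term is exponentially small in $h$. A diagonal choice of $\eta\to0$ completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}
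The eigenvalues $z_j$ of $\mathbf U$ have density $\prod_{j<k}|z_j-z_k|^2/M!$ with respect to independent uniform angles. By Heine's identity, $\E\prod_jF(z_j)$ is the $M\times M$ Toeplitz determinant with symbol $F$~\cite{Forrester}. The determinant we need is a special case of known ratio formulas~\cite{CFS}, and we compute it directly.

For $0<x<1$, rotation invariance gives $D_M:=\E x^{X_0}=\E|B(\sqrt x)|^2$. Put $\lambda=\sqrt{qx}$ and $\kappa=(1-x)(1-q)/(1-qx)$. By~\eqref{eq:green} and Heine's identity,
\[
D_M=\det\big[\delta_{jk}-\kappa\lambda^{|j-k|}\big]_{j,k=1}^M.
\]
Subtract $\lambda$ times each original row from the next row, and do the same for the columns. The result is tridiagonal, with diagonal $(1-\kappa,x+q,\dots,x+q)$ and off-diagonal entries $-\lambda$. Hence $D_M=(x+q)D_{M-1}-qxD_{M-2}$, with $D_0=1$ and $D_1=1-\kappa$. It follows that
\[
D_M-qD_{M-1}=\frac{(1-q)^2x^M}{1-qx},\qquad
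D_M=q^M+\sum_{k=0}^{M-1}(1-q)q^k\,x^{M-k}\,\frac{1-q}{1-qx}.
\]
Let $N_1,N_2$ be independent with $\Pr(N_i=k)=(1-q)q^k$ for $k\ge0$. Then $X_0$ has the law of $(M-N_1+N_2)\mathbf 1_{N_1<M}$. Summing geometric series gives
\[
\Pr(X_0\le n)=\frac{q^{M-n}+q^{M+n+1}}{1+q}\quad(0\le n<M),\qquad
\Pr(X_0>n)=\frac{q^{n+1-M}(1-q^{2M})}{1+q}\quad(n\ge M).
\]
If $L\le M$, sum the first formula over $n<L$. If $L\ge M$, sum the second over $n\ge L$ and use $\E X_0=M$. This proves~\eqref{eq:haar}.

For the last claim, put
\[
R=\prod_{j<M}|b_{\beta_j}(\beta_M)|^{-2}=\prod_{j<M}\frac{|1-qz_M\bar z_j|^2}{q|z_M-z_j|^2}.
\]
The denominator cancels the factors of the eigenvalue density that involve $z_M$. What remains is $q^{1-M}/M$ times the Toeplitz determinant of order $M-1$ with symbol $|1-qz|^2$. Thus
\[
\E R=\frac{q^{1-M}}M\sum_{k=0}^{M-1}q^{2k}\le q^{-M}.
\]
The power $a_M$ is independent of the eigenvalues, and $a_M/M$ has the $\mathrm{Beta}(1,M-1)$ law. So $\Pr(a_M\le x)\le x$ and $\E a_M^{-1/2}\le2$. By~\eqref{eq:keep},
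\[
\Pr(M\notin I)\le\E\sqrt{R/(\rho a_M)}\le2\rho^{-1/2}r^{-M}.
\]
The same bound holds for every index by exchangeability.\hfill$\square$

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}
Write $a=\delta\sqrt h$. By Proposition~\ref{prop:delay}, $\err=\E(L-X)_+/L=(1+o(1))h^{-1/2}\ell$, where $\ell=\E(\xi-a)_+$. If $\ell$ is bounded, then $\E\xi_+\le\ell+|a|=o(\sqrt h)$, which is~\eqref{eq:good}.

\emph{Part 1.} The lower bound follows from Proposition~\ref{prop:converse}, since $\ell$ is $1$-Lipschitz in $a$. The proof of Theorem~\ref{thm:main} shows that the ring attains it.

\emph{Part 2, lower bound.} We may assume $\ell\le1$. Fix $0<\epsilon<1/20$. By Lemmas~\ref{lem:budget} and~\ref{lem:var}, we can fix $\sigma$ with $\liminf\int\sqrt v\ge1-\epsilon$. Put $\zeta(\theta)=a+2+\sqrt h\,(m(\theta)-1)$. For large $h$, Lemma~\ref{lem:local} gives
\[
\ell\ge\int\E(T_\theta-\zeta+1)_+\ge\int\Pr(T_\theta\ge\zeta).
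\]
The first inequality and Jensen's inequality imply $\int(-\zeta)_+\le1$. Since $\int\zeta=a+2$, we get $\int\zeta_+\le a+3$.

Let $x=(1+5\epsilon)a$ and $\Theta=\{\theta:\zeta\le x\sqrt v,\ \sqrt v\ge\epsilon\}$. Then
\[
\int\mathbf 1_{\Theta^c}\sqrt v\le\frac{a+3}x+\epsilon\le1-3\epsilon+o(1),
\]
so eventually $\int\mathbf 1_\Theta\sqrt v\ge\epsilon$. From $Q_\theta\le3/s$ we have $\int v\le3/\sigma$. By the Cauchy--Schwarz inequality, $\Theta$ has measure at least $\sigma\epsilon^2/3$.

On $\Theta$, (F2) applies with $d=3/(\sigma\sqrt h)$, because $x\to\infty$ and $xd/\sqrt v=O(\delta)\to0$. Hence
\[
\ell\ge\tfrac13\sigma\epsilon^2\exp\big(-(1+\epsilon)(1+5\epsilon)^2a^2/2\big).
\]
Since $\epsilon$ is arbitrary and $a^2/2=(\delta^2/4)\ln\rho\to\infty$, the lower bound follows.

\emph{Part 2, upper bound.} Use the ring with $\eta=h^{-1/3}+\sqrt\delta$, and put $u=\delta y/2$. By~\eqref{eq:green}, $\E e^{-2uX_0}=(1-\kappa(u,y))^M$. The bound $\coth x\le1/x+x$ gives $\kappa(u,y)\ge2u(1-(1+o(1))\delta/2)$. Therefore
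\[
\E(L-X_0)_+\le\frac{\E e^{2u(L-X_0)}}{2u}\le\frac1{\delta y}\,e^{-(1+o(1))\delta^2yM/2}\le\frac M{\sqrt h}\,e^{-(1+o(1))a^2/2}.
\]
By~\eqref{eq:couple}, replacing $X_0$ by $X$ adds at most $M\exp(-ch^{1/3}-ca^2/\delta)$, which is negligible.

\emph{Part 3.} For $y\sim t$, \eqref{eq:haar} gives $\E(L-X_0)_+/L=h^{-1}e^{-(2+o(1))\delta h}$. With $yM=h-\sqrt h-3\delta h$, Lemma~\ref{lem:haar} bounds the noise term by $O(e^{-\sqrt h-3\delta h})$, which proves the upper bound. Conversely, $\err\to0$ implies~\eqref{eq:good}, so $y\le(1+o(1))t$ by Lemma~\ref{lem:budget}. The lower bound then follows from $X\le X_0$ and the monotonicity of~\eqref{eq:haar} in $q$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LJ} M.~Luko\v{s}evi\v{c}ius and H.~Jaeger, ``Reservoir computing approaches to recurrent neural network training,'' \emph{Comput. Sci. Rev.}, vol.~3, no.~3, pp.~127--149, 2009.
\bibitem{Jere} S.~Jere, L.~Zheng, K.~Said, and L.~Liu, ``Universal approximation of linear time-invariant (LTI) systems through RNNs: Power of randomness in reservoir computing,'' arXiv:2308.02464, 2023.
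\bibitem{HVW} P.~S.~C. Heuberger, P.~M.~J. Van~den Hof, and B.~Wahlberg, Eds., \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.
\bibitem{FHD} M.~W. Fisher, G.~Hug, and F.~D\"orfler, ``Approximation by simple poles -- Part I: Density and geometric convergence rate in Hardy space,'' arXiv:2207.03982, 2022.
\bibitem{Jaeger} H.~Jaeger, ``Short term memory in echo state networks,'' GMD Report 152, 2002.
\bibitem{WLS} O.~L. White, D.~D. Lee, and H.~Sompolinsky, ``Short-term memory in orthogonal neural networks,'' \emph{Phys. Rev. Lett.}, vol.~92, 148102, 2004.
\bibitem{Couillet} R.~Couillet, G.~Wainrib, H.~Sevi, and H.~Tiomoko Ali, ``The asymptotic performance of linear echo state neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Ozturk} M.~C. Ozturk, D.~Xu, and J.~C. Pr\'incipe, ``Analysis and design of echo state networks,'' \emph{Neural Comput.}, vol.~19, no.~1, pp.~111--138, 2007.
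\bibitem{LRU} A.~Orvieto \emph{et al.}, ``Resurrecting recurrent neural networks for long sequences,'' in \emph{Proc. ICML}, 2023.
\bibitem{Orvieto} A.~Orvieto \emph{et al.}, ``Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues,'' arXiv:2307.11888, 2023.
\bibitem{FOB} A.~Fran\c{c}ois, A.~Orvieto, and F.~Bach, ``An uncertainty principle for linear recurrent neural networks,'' in \emph{Proc. COLT}, 2025.
\bibitem{Paral} M.~Pinna, G.~Lagomarsini, A.~Ceni, and C.~Gallicchio, ``ParalESN: Enabling parallel information processing in reservoir computing,'' arXiv:2601.22296, 2026.
\bibitem{Fast} R.~de Coudenhove, Y.~Bendi-Ouis, A.~Strock, and X.~Hinaut, ``Fast linear reservoirs via diagonalization,'' arXiv:2602.19802, 2026.
\bibitem{Sector} Y.~Ebato \emph{et al.}, ``Sector-ring linear reservoirs: Sector-wise decay-timescale allocation with state reuse across candidate settings,'' arXiv:2610.25806, 2026.
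\bibitem{TW} G.~H. Tucci and P.~A. Whiting, ``Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices,'' arXiv:1202.3184, 2012.
\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney, ``Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Berezin} F.~A. Berezin, ``Covariant and contravariant symbols of operators,'' \emph{Math. USSR-Izv.}, vol.~6, pp.~1117--1151, 1972.
\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{Stout} W.~F. Stout, \emph{Almost Sure Convergence}. Academic Press, 1974.
\bibitem{Forrester} P.~J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton Univ. Press, 2010.
\bibitem{CFS} J.~B. Conrey, P.~J. Forrester, and N.~C. Snaith, ``Averages of ratios of characteristic polynomials for the compact classical groups,'' \emph{Int. Math. Res. Not.}, no.~7, pp.~397--431, 2005.
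\end{thebibliography}
\end{document}
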